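\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathtt{Pr}}
\newcommand{\cJ}{\mathcal{J}^\star}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\title{Scheduling of Multiple Sensors over Lossy Channels: $O(\sqrt{m\log m})$ Spare Channels Match the Estimation Error of Whittle's Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies remote estimation of $n$ linear processes whose sensors share $m$ channels. Packets are dropped independently, with sensor-dependent probabilities in $(0,1)$, and the scheduler learns the outcome of each transmission. Wu, Ding, Cheng and Shi proved that an optimal stationary policy with finite cost exists if $m$ is at least the output of a grouping algorithm, which can be as large as $n$. We remove this bandwidth condition and determine the optimal cost up to a small shift in bandwidth. Let $\cL(\mu)$ be the optimal cost when $\mu$ transmissions per slot are allowed on average. If each process is stabilizable on its own channel and $m$ exceeds an absolute constant, the optimal cost lies between $\cL(m)$ and $(1+9/\sqrt m)\,\cL(m-C\sqrt{m\log m})$. The prefactor is not needed when transmissions are free. The constant $C$ is absolute: it does not depend on $n$, the dynamics, the loss probabilities or the stability margins. The proof constructs a policy under which the time-averaged holding time distribution of every sensor is stochastically no larger than in the relaxation. A shift of order $\sqrt m$ is necessary for this.
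\end{abstract}

\begin{IEEEkeywords}
Kalman filtering; sensor scheduling; lossy network; Markov decision process; restless bandit; age of information
\end{IEEEkeywords}

\section{INTRODUCTION}
When many sensors report to one estimator over a few wireless channels, some of them have to wait. Waiting is expensive for an unstable process, because its estimation error grows exponentially with the holding time, that is, the time since the last delivery. A designer therefore needs to know how many channels keep the error finite, and how small the error can be made with the channels at hand.

The first question has been studied through Markov decision processes (MDPs). Building on~\cite{mesquita}, Wu et al.~\cite[Theorem~1]{wu} split the unstable processes into groups, in each of which the worst link could stabilize the most unstable process. They proved that one channel per group suffices for the existence of an optimal deterministic stationary policy. Liu et al.~\cite{liu1,liu2} found necessary and sufficient stability conditions for Markov and semi-Markov fading, in a model where the loss statistics belong to the frequency channels and are shared by all sensors. These conditions decide whether the cost is finite but do not give its size.

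The second question is usually approached through Whittle's relaxation~\cite{whittle}, which imposes the bandwidth limit only on average. The resulting indices are known in closed form~\cite{wu,tripathi,nino}. For their asymptotic optimality, \cite{wu} appeals to the global attractor condition of Weber and Weiss~\cite{weber}, which has been dispensed with in special cases of linear age costs~\cite{kriouile}. For general restless bandits, Hong et al.~\cite{hong} and Zhang et al.~\cite{zhang} obtained a gap of $O(1/\sqrt n)$ per arm without an attractor condition, the latter for fully heterogeneous arms. Both assume finite state spaces, and their constants grow with the largest reward and with a synchronization or mixing time. In remote estimation the cost is unbounded, and a rare period of congestion can make its expectation infinite.

A guarantee free of all such parameters is known for perfect channels. Bar-Noy and Ladner~\cite{barnoy} showed that prescribed maximum gaps between transmissions, whose reciprocals sum to $\mu$, can be met with $\mu+O(\log\mu)$ channels. We prove a guarantee of this kind for lossy channels, where gaps are unbounded and their whole distribution has to be controlled. We are not aware of an earlier one.

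We make three contributions, all for the model of~\cite{wu} with loss probabilities in $(0,1)$.

(1) We strengthen the existence theorem of~\cite{wu} to a two-sided bound on the optimal cost (\textbf{Theorem~\ref{thm:main}}). If each process is stabilizable alone, an optimal stationary policy exists for every $m\ge1$. The main part of the theorem places the optimal cost, for $m$ above an absolute constant, between the relaxed costs at bandwidths $m$ and $m-C\sqrt{m\log m}$. Transmission costs add a factor $1+9/\sqrt m$. The same $C$ works for all systems.

(2) We show that the shift cannot be reduced to $\sqrt m/20$, even for identical random walks (\textbf{Theorem~\ref{thm:lower}}). Its order is thus optimal up to $\sqrt{\log m}$.

(3) We obtain the upper bound from a guarantee for each sensor (\textbf{Theorem~\ref{thm:policy}}). Long-run holding time distributions that are achievable with $\mu\ge2$ transmissions on average are matched or improved, in stochastic order, with at most $\mu+O(\sqrt{\mu\log\mu})$ transmissions in every slot. One policy therefore serves all nondecreasing costs at once.

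Section II describes the model. Section III states the results on the optimal cost, and Section IV constructs the policy. Section V gives an example and Section VI concludes. Proofs are collected in the Appendix.

\emph{Notation}: $\mathbb N=\{0,1,\dots\}$, $x^+=\max\{x,0\}$, and logarithms are natural. The spectral radius and trace are $\rho(\cdot)$ and $\Tr(\cdot)$. Time intervals are sets of integer slots, and $|I|$ is the number of slots in $I$. For a process $X$ we write $X(I)=\sum_{t\in I}X(t)$. An absolute constant depends on no parameter of the system.

\section{SYSTEM SETUP AND PROBLEM FORMULATION}
\subsection{System Setup}
\emph{Processes}. For $i=1,\dots,n$,
\[
x_i(t+1)=A_ix_i(t)+w_i(t),\qquad y_i(t)=C_ix_i(t)+v_i(t),
\]
where the noises are independent, white and Gaussian, with covariances $Q_i\succeq0$ and $R_i\succ0$. Each $(A_i,C_i)$ is detectable and each $(A_i,\sqrt{Q_i})$ is stabilizable.

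\emph{Sensors}. Sensor $i$ runs a steady-state Kalman filter with error covariance $\overline P_i$. It sends its estimate in slot $t$ if $a_i(t)=1$ and is silent if $a_i(t)=0$.

\emph{Communication channels}. At most $m$ sensors transmit in a slot. A packet is delivered if $\eta_i(t)=1$. The $\eta_i(t)$ are independent Bernoulli variables with mean $\lambda_i\in(0,1)$, and the scheduler sees the outcome at the end of the slot. We put
\[
q_i=1-\lambda_i,\qquad \gamma_i=\log(1/q_i).
\]

\emph{Remote estimator}. The holding time obeys $\tau_i(t+1)=0$ if $a_i(t)\eta_i(t)=1$, and $\tau_i(t+1)=\tau_i(t)+1$ otherwise. With $h_i(X)=A_iXA_i^\top+Q_i$, the mean squared error at holding time $\tau$ is $c_e^{(i)}(\tau)=\Tr h_i^\tau(\overline P_i)$, which is nondecreasing in $\tau$~\cite[Section~II]{wu}. Each transmission costs $c_c^{(i)}\ge0$.

\subsection{Problem Formulation}
A policy $\pi$ may use the history and independent randomness.

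\begin{problem}\label{prb}
Minimize
\[
J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{i=1}^n\E\big[c_e^{(i)}(\tau_i(t))+c_c^{(i)}a_i(t)\big]
\]
subject to $\sum_ia_i(t)\le m$ for all $t$.
\end{problem}

The following condition says that each process could be stabilized with a channel of its own.

\begin{assumption}\label{as}
$\rho^2(A_i)\,q_i<1$ for every $i$.
\end{assumption}

\section{EXISTENCE AND COST OF AN OPTIMAL POLICY}
We first describe the MDP and its relaxation. We then compare their optimal costs and show that the comparison is nearly sharp.

\subsection{MDP Formulation and Relaxation}
Problem~\ref{prb} is an MDP with state $s=(\tau_1,\dots,\tau_n)\in\mathbb N^n$ and action set $\mathbb A=\{a\in\{0,1\}^n:\sum_ia_i\le m\}$. Its one-stage cost is $c(s,a)=\sum_i[c_e^{(i)}(\tau_i)+c_c^{(i)}a_i]$. The \emph{relaxed problem} with bandwidth $\mu>0$ requires only $\limsup_T\frac1T\sum_{t<T}\sum_i\E a_i(t)\le\mu$.

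Suppose that sensor $i$ transmits exactly when $\tau_i\ge\theta$. Its stationary transmission rate is $r=\omega_i(\theta):=1/(1+\lambda_i\theta)$, and its stationary tail is
\begin{equation}\label{eq:pure}
\PP(\tau_i\ge x)=1-\lambda_irx\quad(x\le\theta+1),\qquad \PP(\tau_i\ge x)=rq_i^{x-\theta}\quad(x\ge\theta).
\end{equation}
A rate $r\in(\omega_i(\theta+1),\omega_i(\theta)]$ is obtained by choosing at random between the thresholds $\theta$ and $\theta+1$. The resulting tail is
\begin{equation}\label{eq:F}
F_i^r(x)=\begin{cases}1-\lambda_irx,&x\le\theta+1,\\ q_i^{x-\theta-1}\big(1-\lambda_ir(\theta+1)\big),&x>\theta+1.\end{cases}
\end{equation}
Set $F_i^0\equiv1$ and define
\[
\cL(\mu)=\inf_{r\in[0,1]^n,\ \sum_ir_i\le\mu}\ \sum_{i=1}^n\Big[c_e^{(i)}(0)+\sum_{x\ge1}\big(c_e^{(i)}(x)-c_e^{(i)}(x-1)\big)F_i^{r_i}(x)+c_c^{(i)}r_i\Big].
\]
This is a separable problem in $n$ scalars. The next lemma restates the known optimality of thresholds in the relaxation (see~\cite[Lemma~1]{wu}) in the form we need.

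\begin{lemma}\label{lem:relax}
$\cL(\mu)$ is the optimal value of the relaxed problem. It is convex and nonincreasing in $\mu$, and it is finite under Assumption~\ref{as}.
\end{lemma}

\subsection{Optimal Stationary Policy and Its Cost}
\begin{theorem}\label{thm:main}
\begin{enumerate}
\item For every $m\ge1$, a policy with finite cost exists if and only if Assumption~\ref{as} holds. In that case there are a constant $\cJ(m)$ and a function $V^\star\ge0$ with
\begin{equation}\label{eq:acoe}
\cJ(m)+V^\star(s)=\min_{a\in\mathbb A}\Big[c(s,a)+\sum_{s_+}V^\star(s_+)\PP(s_+|s,a)\Big].
\end{equation}
A deterministic stationary policy attaining the minimum is optimal, with cost $\cJ(m)$ from every initial state.
\item There are absolute constants $C$ and $m_0$ such that, for every system satisfying Assumption~\ref{as} and every $m\ge m_0$,
\begin{equation}\label{eq:main}
\cL(m)\le\cJ(m)\le\Big(1+\frac9{\sqrt m}\Big)\cL\big(m-C\sqrt{m\log m}\big).
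\end{equation}
If all $c_c^{(i)}$ are zero, the factor $1+9/\sqrt m$ can be omitted.
\end{enumerate}
\end{theorem}

Part 1) gives the conclusion of~\cite[Theorem~1]{wu} without its bandwidth condition. Its proof is short, but the cost bound it provides deteriorates rapidly with $n$. Part 2) is the main result. In it, $n$ may be arbitrarily large compared with $m$, the $\lambda_i$ may be arbitrarily close to $0$ or $1$, and $\rho^2(A_i)q_i$ may be arbitrarily close to $1$.

We take $m_0$ so large that $C\sqrt{m\log m}\le m/2$ for $m\ge m_0$. Convexity of $\cL$ then turns~\eqref{eq:main} into
\[
0\le\cJ(m)-\cL(m)\le\frac{9+2C\sqrt{\log m}}{\sqrt m}\,\cL(m/2).
\]
If $m/n$ is fixed and the sensors come from finitely many types satisfying Assumption~\ref{as}, then $\cL(m/2)=O(n)$. The gap per sensor is then $O(\sqrt{\log n/n})$, with no attractor condition and no truncation of the cost.

\subsection{Necessity of Spare Channels}
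\begin{theorem}\label{thm:lower}
For every sufficiently large $m$ there is a system of identical scalar processes, with $A_i=1$, $\lambda_i=1/2$ and $c_c^{(i)}=0$, such that $\cJ(m)>\cL(m-\sqrt m/20)$.
\end{theorem}

For free transmissions, the smallest shift that works for all systems therefore lies between the orders $\sqrt m$ and $\sqrt{m\log m}$.

\section{A POLICY THAT MATCHES THE RELAXATION}
The upper bound in~\eqref{eq:main} follows from a statement that does not involve the processes at all.

\begin{theorem}\label{thm:policy}
There is an absolute constant $C$ with the following property. Let $\mu\ge2$, let $r_1,\dots,r_n\in[0,1]$ satisfy $\sum_ir_i\le\mu$, and let $m\ge\mu+C\sqrt{\mu\log\mu}$. There is a policy with at most $m$ transmissions per slot, depending only on $\mu$ and $(\lambda_i,r_i)_{i\le n}$, such that from the zero initial state
\[
\frac1T\sum_{t=0}^{T-1}\PP(\tau_i(t)\ge x)\le F_i^{r_i}(x),\qquad
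\frac1T\sum_{t=0}^{T-1}\E a_i(t)\le\Big(1+\frac6{\sqrt\mu}\Big)r_i
\]
for every sensor $i$, every $x\in\mathbb N$ and every $T\ge1$.
\end{theorem}

\subsection{Overview of the Policy}
Each sensor asks for service about when it would in the relaxation, and keeps asking until it succeeds. Spare channels make a refusal rare. This alone is not enough, since the tail $q_i^x$ must be preserved for all $x$. With fixed priorities, a sensor that is refused at a small positive rate loses this exponent. Without preemption, a good link can be held up for a long time by poor ones.

We use three pools of channels. A large pool favors the best links and gives every request its first attempts quickly. A small pool takes requests that have failed many times and serves them, with high probability, in a constant fraction of the slots. These two pools already give every request an exponential tail, with a fixed fraction of the right exponent. It is then very unlikely that many requests are old at the same time, so a second small pool can serve the old ones without interruption.

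Several ingredients are borrowed. Following simulated independent copies of the relaxed policy is the idea of Hong et al.~\cite{hong}. Rounding periods into divisibility chains is standard in windows scheduling~\cite{barnoy}. The third pool uses the largest-weighted-delay-first rule~\cite{stolyar}, and reserving servers for long jobs to improve tails also appears in~\cite{split}. The square-root margin is familiar from many-server queues~\cite{halfin}. What we add is their combination and an analysis that is uniform in the $\lambda_i$.

\subsection{Construction of the Policy}
We first treat rates $r_i=\omega_i(\theta_i)$ with $\theta_i\in\mathbb N$ and $\sum_ir_i\le\mu$. Throughout, $\mu$ exceeds a sufficiently large absolute constant $\mu_0$. Put
\[
\varepsilon=\mu^{-1/2},\quad \Lambda=20\log\mu,\quad \delta=e^{-\Lambda},\quad K=100\sqrt{\mu\Lambda}\le\mu,\quad \kappa=100,\quad H_i=\lceil\Lambda/\gamma_i\rceil.
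\]
A sensor with $\theta_i=0$ gets its own channel. Any other sensor is \emph{reliable} if $\gamma_i>\Lambda$ and \emph{ordinary} otherwise. Let $\mu_{\rm r}$ and $\mu_{\rm o}$ be the total rates of these two groups. The groups are scheduled separately, each with its own three pools. Within a group, sensors are numbered so that $\lambda_1\ge\lambda_2\ge\cdots$.

When sensor $i$ is silent, the scheduler draws $\eta_i(t)$ itself. Decisions in slot $t$ precede $\eta_i(t)$, so the resulting variables are still independent, and all past values are known.

\emph{Releases}. An ordinary sensor has a stationary \emph{virtual} holding time $\tilde\tau_i$, which follows threshold $\theta_i$ and is driven by $\eta_i$ with no bandwidth limit. The sensor is \emph{virtually active} when $\tilde\tau_i\ge\theta_i$, and it is \emph{released} when $\tilde\tau_i=\theta_i$. Its release probability per slot is $\nu_i=\lambda_ir_i$. A reliable sensor is released every $p_i$ slots according to the timetable of Lemma~\ref{lem:release}. The whole timetable is shifted by an independent uniform phase $\Phi$, so $\nu_i=1/p_i$.

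\begin{lemma}\label{lem:release}
\begin{enumerate}
\item There is a timetable with $(\theta_i+1)/(1+\varepsilon)\le p_i\le\theta_i+1$ and at most $(1+\varepsilon)\mu_{\rm r}+2\lceil1/\varepsilon\rceil\le2\mu$ releases per slot.
\item For an ordinary sensor, let $n_i(I)$ count its releases, or its virtual deliveries, in an interval $I$. Then $\E y^{n_i(I)}\le\exp((y-1)\nu_i|I|)$ for $y\ge1$.
\end{enumerate}
\end{lemma}

\emph{Jobs}. A release opens a job unless the sensor already has one pending. The job may attempt from that slot on, and it ends with its first attempt in a slot with $\eta_i=1$. We keep two sets of jobs, driven by the same releases and the same $\eta_i$: simulated \emph{reference} jobs and \emph{actual} jobs. Let $D_i(t)$ and $d_i(t)$ be the numbers of slots since the pending reference and actual jobs were opened, equal to $0$ in the opening slot. A reference job is \emph{promoted} once it has made $H_i$ failed attempts.

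\emph{Pools}. In each slot $t\ge0$, sensors are selected as follows.
\begin{enumerate}
\item In the ordinary group, pool 1 selects the $M=\lceil\mu_{\rm o}+K\rceil+1$ lowest-numbered sensors with a pending reference job. In the reliable group, it selects the sensors released in this slot.
\item Pool 2 selects the $\kappa$ lowest-numbered sensors with a promoted reference job.
\item Pool 3 selects the $\kappa$ sensors with a pending actual job and the largest $\gamma_id_i(t)$.
\end{enumerate}
A pool with too few candidates selects them all. A reference job attempts if its sensor is selected by pool 1 or 2. An actual job attempts, meaning that the sensor transmits, if its sensor is selected by any pool. By Lemma~\ref{lem:release}, the number of transmissions in a slot is at most $\mu+K+3\sqrt\mu+4\kappa+4\le\mu+2K$.

\emph{Initialization}. Extend the $\eta_i$ and the releases to negative times, and let every pending job attempt in every slot $t<0$. The scheduler samples its internal state at time $0$ from this fictitious past.

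\subsection{Analysis of the Policy}
An ordinary sensor $j$ is \emph{blocked in pool 1} at $t\ge0$ if at least $M$ lower-numbered sensors have a pending reference job. Any sensor $j$ is \emph{blocked in pool 2} at $t\ge0$ if at least $\kappa$ lower-numbered sensors have a promoted one. Nobody is blocked at $t<0$. The construction has two properties that we use repeatedly.

(P1) Given $\Phi$, the reference jobs of sensor $j$ are determined by $\eta_1,\dots,\eta_j$, and its blocked slots by $\eta_1,\dots,\eta_{j-1}$. Hence, given $\Phi$, all sequences $\eta_l$ with $l\ne j$, and the past of $\eta_j$, a newly opened reference job of $j$ fails at least $g$ times with probability at most $q_j^g$.

(P2) A virtually active sensor has both jobs pending, because $\eta_i$ has been zero since its last release. A sensor with a pending actual job has a pending reference job, and $d_i\le D_i$. Indeed, a slot that ends the reference job also ends the actual job.

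Write $\PP_i$ and $\E_i$ for conditioning on $\Phi$ and the whole sequence $\eta_i$. Put $\Gamma=e^{1200\Lambda}$ in the ordinary group and $\Gamma=1$ in the reliable group. In the next three lemmas all sensors belong to the same group.

\begin{lemma}\label{lem:one}
In the ordinary group, the following hold for all $T\ge1$.
\begin{enumerate}
\item $\frac1T\sum_{t=0}^{T-1}\PP(j\text{ is blocked in pool 1 at }t)\le\beta:=e^{-2000\Lambda}$.
\item For $i\ne j$ and any interval of $T$ slots, the $\PP_i$-probability that $j$ is unblocked in pool 1 in fewer than $H_j$ of them is at most $\Gamma e^{-12\gamma_jT}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:two}
For $i\ne j$ and any interval of $T\ge1$ slots, the $\PP_i$-probability that $j$ is blocked in pool 2 in at least $T/4$ of them is at most $11\Gamma e^{-6\gamma_jT}$.
\end{lemma}

\begin{lemma}\label{lem:three}
For $\sigma\ge\Lambda$ and any $t$, the $\PP_i$-probability that at least $\kappa$ sensors $j\ne i$ have a pending reference job with $\gamma_jD_j(t)\ge\sigma$ is at most $\Gamma e^{-4\sigma}$.
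\end{lemma}

Thus a job of age $k$ is left out of pool 3 with a probability that decays like $q_i^{4k}$. This is much faster than the tail $q_i^k$ that has to be preserved, and it leads to the following comparison.

\begin{lemma}\label{lem:tail}
Fix $i$ and $T\ge1$. Let $F=F_i^{r_i}$, and let $\widehat F(x)=\frac1T\sum_{t=0}^{T-1}\PP(\tau_i(t)\ge x)$ from the zero initial state. Then, for all $x$,
\[
\widehat F(x)\le(1+8\delta)F(x),\qquad 1-\widehat F(x)\ge(1-\delta)(1-F(x)),\qquad \frac1T\sum_{t=0}^{T-1}\E a_i(t)\le(1+2\varepsilon)r_i.
\]
\end{lemma}

Theorem~\ref{thm:policy} follows by raising the target rates slightly, which absorbs the factors involving $\delta$.

\section{EXAMPLE}
Consider scalar processes with $A_i^2=4^i/2$, $q_i=4^{-i}$, $C_i=Q_i=R_i=1$ and $c_c^{(i)}=0$. Assumption~\ref{as} holds because $A_i^2q_i=1/2$. For $i>j$ we have $A_i^2q_j\ge2$, so Algorithm~1 of~\cite{wu} puts every process in its own group and asks for $m=n$. By Theorem~\ref{thm:main}, one channel suffices.

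The theorem also gives the size of the cost when $m_0\le m\le n/16$. Here $\overline P_i\le1$, so $A_i^{2(\tau-1)}\le c_e^{(i)}(\tau)$ for $\tau\ge1$ and $c_e^{(i)}(\tau)\le2A_i^{2\tau}$ for all $\tau$. The thresholds $\theta_i=\lfloor3n^2/(mi)\rfloor$ have total rate at most $\sum_i4mi/(9n^2)\le m/2$. By~\eqref{eq:pure}, sensor $i$ then has error at most $4A_i^{2\theta_i}$. Conversely, any feasible rate vector has $r_i\le2m/n$ for some $i\ge n/2$, and then $F_i^{r_i}(\lfloor n/(4m)\rfloor)\ge1/2$. Therefore
\[
2^{\,n(n-1)/(8m)-1}\le\cJ(m)\le4n\cdot64^{\,n^2/m},
\]
that is, $\log\cJ(m)=\Theta(n^2/m)$. The dynamics and loss rates vary exponentially with $i$, so the uniformity of $C$ and $m_0$ is essential here.

\section{CONCLUSION}
For independent packet losses, stabilizability of each process alone guarantees an optimal stationary policy at any bandwidth. With $O(\sqrt{m\log m})$ spare channels, the per-slot bandwidth limit causes no loss in estimation error relative to Whittle's relaxation, whatever the processes and links. Order $\sqrt m$ spare channels can be necessary.

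Our constants are large and were not optimized, so the result is a scaling law and not yet a design rule for small networks. It concerns the policy of Section IV and makes no claim about Whittle's index policy. Whether the factor $\sqrt{\log m}$ is needed remains open, as does the extension to channels with memory.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:relax}}
Take a policy that is feasible for the relaxed problem. Choose horizons along which the time averages of $\E a_i(t)$ and $\PP(\tau_i(t)\ge x)$ converge for all $i$ and $x$, with limits $r_i$ and $F_i(x)$. Then $\sum_ir_i\le\mu$. For $t\ge x$, the event $\tau_i(t)<x$ needs a delivery in the preceding $x$ slots, so $F_i(x)\ge1-\lambda_ir_ix$. Also $F_i(x+1)\ge q_iF_i(x)$. By~\eqref{eq:F}, $F_i\ge F_i^{r_i}$, and Fatou's lemma gives $J\ge\cL(\mu)$.

Conversely, thresholds chosen at random at time $0$ realize any rate vector with the tails~\eqref{eq:F}. Mixing two such policies at time $0$ gives convexity, and monotonicity is clear. Under Assumption~\ref{as}, choose $\alpha_i>\max\{1,\rho^2(A_i)\}$ with $\alpha_iq_i<1$. Then $c_e^{(i)}(\tau)=O(\alpha_i^\tau)$, so any positive rates give a finite cost.

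\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Part I. Necessity.} Suppose that $\alpha=\rho^2(A_i)\ge1/q_i$. Let $u$ be a unit left eigenvector of $A_i$ for an eigenvalue of largest modulus. Stabilizability gives $u^*Q_iu>0$, and $c_e^{(i)}(\tau)\ge\alpha^{\tau-1}u^*Q_iu$ for $\tau\ge1$. Every policy has $\PP(\tau_i(t)\ge x)\ge q_i^x$ for $x\le t$. Hence $\E\alpha^{\tau_i(t)}\ge t(1-1/\alpha)$, and the cost is infinite.

\emph{Part II. A stabilizing policy with one channel.} Take $\alpha_i$ as in the proof of Lemma~\ref{lem:relax}, and put $\bar\alpha=\max_i\alpha_i$ and $Y(t)=\max_i\alpha_i^{\tau_i(t)}$. Schedule only the \emph{leader}, the lowest-numbered sensor attaining $Y(t)$. Choose $g>1$ and $b\in(0,1)$ with $g\alpha_iq_i+b\le1$ for all $i$. Let $f_t=g\alpha_i$ if the leader $i$ fails in slot $t$, and $f_t=b$ if it succeeds. Then $\E\prod_{t<T}f_t\le1$.

We always have $Y(t+1)\le\bar\alpha Y(t)$. So if $Y(T)>\bar\alpha^{2T}$, then $Y(t)>\bar\alpha^T$ for all $t\le T$, and the leader at $t$ has had no delivery in $[0,t)$. There are then at most $n$ deliveries in $[0,T)$. Between deliveries, $\log Y$ is a maximum of $n$ affine functions of $t$, so the leader changes at most $n-1$ times. Thus $Y(t+1)/Y(t)=f_t/g$ in all but at most $2n^2$ slots, and in those slots the ratio is at most $(g\bar\alpha/b)f_t/g$. It follows that
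\[
\E Y(T)\le\bar\alpha^{2T}+(g\bar\alpha/b)^{2n^2}g^{-T}\,Y(0).
\]
Fix $T$ so that the coefficient of $Y(0)$ is at most $1/2$. Iterating gives $\sup_t\E Y(t)<\infty$. From the zero state, the expected cost of every slot is therefore at most some $\bar c<\infty$.

\emph{Part III. The optimality equation.} We use the vanishing discount method~\cite{sennott}. Let $V_\zeta$ be the optimal cost with discount factor $\zeta<1$. It is nondecreasing in each holding time, since a schedule for a larger state can be copied at a smaller one. By Part II, $(1-\zeta)V_\zeta(0)\le\bar c$. With $p=\prod_iq_i>0$, any policy delivers nothing in the first $k$ slots with probability at least $p^k$. Hence
\[
V_\zeta(0)\ge\zeta^k\big[V_\zeta(0)+p^k\big(V_\zeta(k,\dots,k)-V_\zeta(0)\big)\big].
\]
So $0\le V_\zeta(s)-V_\zeta(0)\le k\bar c/(\zeta p)^k$ whenever all entries of $s$ are at most $k$. Along some sequence $\zeta\uparrow1$, we thus have $(1-\zeta)V_\zeta(0)\to\cJ(m)$ and $V_\zeta-V_\zeta(0)\to V^\star\ge0$ pointwise. The discounted Bellman equation involves finite sums only, and its limit is~\eqref{eq:acoe}.

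Summing~\eqref{eq:acoe} along a minimizing policy and using $V^\star\ge0$ shows that this policy costs at most $\cJ(m)$. For any policy and initial state $s$, the Abelian inequality gives $J(\pi)\ge\limsup_{\zeta\uparrow1}(1-\zeta)V_\zeta(s)\ge\cJ(m)$.

\emph{Part IV. The cost bounds.} Lemma~\ref{lem:relax} gives $\cL(m)\le\cJ(m)$. Let $C$ be the constant of Theorem~\ref{thm:policy} and put $\mu=m-C\sqrt{m\log m}\ge m/2$. That theorem applies to every rate vector with $\sum_ir_i\le\mu$. Since $c_e^{(i)}$ is nondecreasing, the estimation cost of its policy is at most the corresponding term in $\cL(\mu)$. The transmission cost grows by a factor of at most $1+6/\sqrt\mu\le1+9/\sqrt m$. Taking the infimum over the rates proves both upper bounds.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $C_i=Q_i=R_i=1$, so that $c_e^{(i)}(\tau)=\overline P+\tau$. Take $n=\lfloor\frac32(m-\sqrt m/20)\rfloor$ and $\mu=2n/3$. Threshold $1$ has rate $2/3$ and mean holding time $4/3$, so
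\[
\cL(m-\sqrt m/20)\le\cL(\mu)\le n\overline P+2n-\mu.
\]
Under any policy for Problem~\ref{prb}, let $U_x(t)$ count the sensors with $\tau_i(t)\ge x$. For $t\ge1$, $U_1(t)$ is stochastically at least $n-X$, where $X$ is binomial with parameters $m$ and $1/2$. Moreover,
\[
\E U_2(t+1)\ge\tfrac12\E U_1(t)+\tfrac12\E(U_1(t)-m)^+,\qquad \E U_{x+1}(t+1)\ge\tfrac12\E U_x(t).
\]
Summing over $x\ge1$ gives $\cJ(m)\ge n\overline P+2n-m+\E(n-m-X)^+$.

The variable $Z=m/2-X$ is symmetric, with $\E Z^2=m/4$ and $\E Z^4\le3(m/4)^2$. H\"older's inequality gives $\E Z^+=\frac12\E|Z|\ge\sqrt m/(4\sqrt3)$. Since $n-m-X=Z-\frac32(m-\mu)$ and $0\le m-\mu\le\sqrt m/20+1$,
\[
\cJ(m)-\cL(m-\sqrt m/20)\ge\frac{\sqrt m}{4\sqrt3}-\frac{\sqrt m}8-\frac52,
\]
which is positive for large $m$.

\subsection{Proof of Lemma~\ref{lem:release}}
1) Let $b_0=\lceil1/\varepsilon\rceil$. Take the least $k\ge0$ with $(\theta_i+1)/2^k<2b_0$, and put $b=\lfloor(\theta_i+1)/2^k\rfloor$ and $p_i=b2^k$. Either $p_i=\theta_i+1$ or $b\ge b_0$, which gives the bounds on $p_i$.

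Process the sensors with a common $b$ in order of increasing period. Give each a free residue class modulo its period on the current channel. Earlier periods divide the current one, so such a class exists unless the channel is full, in which case we open another. At most one channel is partly filled for each of the fewer than $2b_0$ values of $b$. Finally, $1/p_i\le(1+\varepsilon)/(\theta_i+1)\le(1+\varepsilon)r_i$.

2) Releases are virtual deliveries shifted by $\theta_i+1$ slots, so it suffices to count deliveries. Let $G(T)=\E y^{n_i([1,T])}$. A delivery in slot $1$ has probability $\nu_i$ and resets $\tilde\tau_i$ to $0$. The wait for the next delivery is stochastically longest from this state, so the number of later deliveries is stochastically at most the stationary one. Hence $G(T)\le G(T-1)+(y-1)\nu_iG(T-1)$, and the claim follows.

\subsection{Proof of Lemma~\ref{lem:one}}
Call a sensor \emph{late} if its reference job is pending while it is not virtually active. Nobody is late at $t\le0$. For a set $\cP$ of ordinary sensors, let $N(t)$, $N'(t)$ and $S(t)$ count those that are virtually active, late, and making a reference attempt, respectively. The process $N$ is stationary, and $N(t)$ is a sum of independent indicators with mean $\varrho=\sum_{l\in\cP}r_l\le\mu_{\rm o}$. With sums over $l\in\cP$, define
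\[
W(t)=\sum_{l\text{ late}}\frac1{\lambda_l},\qquad
X(t)=\sum_{l\text{ virtually active}}\frac{\eta_l(t)}{\lambda_l},\qquad
X'(t)=\sum_{l\text{ attempting}}\frac{\eta_l(t)}{\lambda_l}.
\]
A sensor becomes late only through a virtual delivery in a slot without a reference attempt. A late sensor stops being late after a successful attempt. Therefore
\begin{equation}\label{eq:work}
W(t+1)-W(t)\le X(t)-X'(t).
\end{equation}

\emph{Part I. Average blocking.} Take $\cP=\{l:l<j\}$, so that $S\ge\min\{M,N+N'\}$. Taking expectations in~\eqref{eq:work} and using $W(0)=0\le W(T)$ gives
\[
\sum_{t=0}^{T-1}\E\min\{M-N(t),N'(t)\}\le0.
\]
Sensor $j$ is blocked exactly when $N+N'\ge M$. The minimum is thus at least $\mathbf 1\{j\text{ blocked},\,N<M\}-(N-M)^+$. So the average blocking probability is at most $\PP(N\ge M)+\E(N-M)^+=\E(N-M+1)^+$. With $y=K/(2\mu)$, this is at most
\[
y^{-1}\E e^{y(N-\mu_{\rm o}-K)}\le y^{-1}e^{\mu y^2-yK}=(2\mu/K)e^{-2500\Lambda}\le\beta.
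\]

\emph{Part II. Long blocking.} Take $\cP=\{l:l<j,\ l\ne i\}$ and $H=H_j$, and let the interval be $(t_0,t_0+T]$. From $\gamma_j\le\Lambda$ and $\gamma_j/\lambda_j\le1+\gamma_j$ we get
\[
\gamma_jH\le2\Lambda,\qquad \lambda_jH\ge1/2.
\]
If $T<48H$, the claimed bound exceeds $1$. Assume $T\ge48H$ and put
\[
B=\frac{KT}{24H}\ge2K,\qquad z=\frac K{40\mu},\qquad y=\frac{K^2T}{320\mu H},\qquad Y(t)=(\varrho+K-B-N(t))^+.
\]
Then $z\le1/40$ and $y\ge\max\{1,12\gamma_jT\}$.

Sensor $i$ occupies at most one place in pool 1, so $S\ge\min\{\varrho+K,N+N'\}$, and $S\ge\varrho+K$ when $j$ is blocked. Consequently,
\begin{equation}\label{eq:service}
S(t)\ge\begin{cases}\varrho+K-Y(t),&\text{if }N'(t)>B\text{ or }j\text{ is blocked},\\ \varrho+K-Y(t)-B,&\text{always.}\end{cases}
\end{equation}

We first control $Y$. The Chernoff bound gives $\E Y\le\mu\,\PP(N\le\varrho-B/2)\le\mu e^{-B^2/(8\mu)}\le\mu e^{-y}$. The maximal ergodic inequality~\cite{krengel} states that a nonnegative stationary sequence satisfies $\PP(\sup_\ell\frac1\ell\sum_{k=1}^\ell Y_k>u)\le\E Y_1/u$ for $u>0$. Our process $Y$ is independent of $(\Phi,\eta_i)$. Applying the inequality backward in time shows that, except with $\PP_i$-probability $4\mu e^{-y}/K$,
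\begin{equation}\label{eq:Y}
Y(I)\le K|I|/4\quad\text{for every interval $I$ ending at }t_0+T.
\end{equation}

Next let $w=\lceil zT\rceil$, and for $k\ge0$ let
\[
I_k=(t_0-(k+1)w,\ t_0+T],\qquad I_k'=[t_0-kw,\ t_0+T],\qquad \ell_k=|I_k'|.
\]
Then $\ell_k\ge(1+kz)T$ and $|I_k|\le(1+z)\ell_k$. Define
\[
\Xi_k=\big[X(I_k)-(1+2z)\varrho|I_k|\big]+\big[(1-z)S(I_k')-X'(I_k')\big],
\]
and put $a=z\lambda_j$, so that $a/\lambda_l\le z$ on $\cP$. For each of the two brackets, the exponential of $2a$ times the bracket has $\E_i$-expectation at most $1$. For the first, this follows from Lemma~\ref{lem:release}, independence across sensors, and $e^x-1\le x+x^2$ on $[0,1]$. For the second, attempts in slot $t$ are decided before the $\eta_l(t)$ are drawn, and $\E e^{-2a\eta_l(t)/\lambda_l}\le e^{-2a(1-z)}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Xi}
\E_ie^{a\Xi_k}\le1.
\end{equation}

Now suppose that~\eqref{eq:Y} holds and that $j$ is unblocked in fewer than $H$ slots of the interval. Let $s\le t_0$ be the last slot with $N'(s)\le B$, and choose $k$ with $I_k'\subseteq[s,t_0+T]\subseteq I_k$. Since $W(s)\le B/\lambda_j\le2BH$ and $W\ge0$, \eqref{eq:work} gives $X(I_k)-X'(I_k')\ge-2BH$. The second case of~\eqref{eq:service} is needed in at most $H$ slots of $[s,t_0+T]$, so $S(I_k')\ge(\varrho+3K/4)\ell_k-BH$. Hence
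\[
\Xi_k\ge\big[(1-z)\tfrac34K-5z\varrho\big]\ell_k-3BH\ge\big(\tfrac K2-\tfrac K8\big)\ell_k-\tfrac{KT}8\ge\tfrac{K}4\ell_k.
\]
By~\eqref{eq:Xi}, this has probability at most $e^{-aK\ell_k/4}\le e^{-y(1+kz)}$. The sum over $k$ is at most $2e^{-y}/z=80\mu e^{-y}/K$. The total probability is at most $84\mu e^{-y}/K\le\Gamma e^{-12\gamma_jT}$.

\subsection{Proof of Lemma~\ref{lem:two}}
We may assume $\gamma_jT\ge1$. This is automatic in the reliable group, and otherwise the bound is trivial. Let $\cP=\{l:l<j,\ l\ne i\}$. For an interval $I$, let $Z_I$ be the total number of attempts made after promotion by the reference jobs of $\cP$ opened in $I$.

\emph{Part I. Promoted jobs bring little work.} Let $Z$ be this number for one job of sensor $l\in\cP$, and put $a=\gamma_j/2\le\gamma_l/2$. Under the conditioning in (P1), $\PP(Z>g)\le q_l^{H_l+g}$. By convexity, $e^a-1\le(\gamma_j/\gamma_l)(q_l^{-1/2}-1)$. The conditional expectation of $e^{aZ}$ is therefore at most
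\[
1+\frac{(e^a-1)q_l^{H_l}}{1-q_le^a}\le1+\frac{\gamma_j}{\gamma_l}q_l^{H_l-1/2}\le1+\frac{\gamma_j}{\lambda_l}e^{-\Lambda/2}=:\varphi_l.
\]
Let $n_l$ be the number of releases of $l$ in $I$, which bounds the number of its jobs opened there. Integrate out the sensors in decreasing order, and the jobs of each sensor one at a time. By (P1), this gives $\E_i[e^{aZ_I}\prod_l\varphi_l^{-n_l}]\le1$.

We also have $\E_i\prod_l\varphi_l^{n_l}\le\exp(\sum_l(\varphi_l-1)\E_in_l)$. In the ordinary group this is Lemma~\ref{lem:release}, and in the reliable group $n_l$ is determined by $\Phi$. In both groups $\sum_l\E_in_l/\lambda_l\le4\mu|I|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Z}
\E_ie^{\gamma_jZ_I/4}\le\exp\big(2\mu e^{-\Lambda/2}\gamma_j|I|\big)\le e^{\gamma_j|I|/16}.
\end{equation}

\emph{Part II. Blocking needs much work.} Suppose that $j$ is blocked in pool 2 in at least $T/4$ slots of $(t_0,t_0+T]$. Let $s\le t_0$ be the last slot with no promoted job in $\cP$. It exists almost surely, since any negative slot with all $\eta_l=1$ ends all jobs. Choose $k\ge0$ with $t_0-(k+1)T<s\le t_0-kT$. At least one promoted job of $\cP$ attempts in each slot of $(s,t_0]$, and at least $\kappa-1$ attempt in each blocked slot. So these jobs make at least $(k+99/4)T$ attempts in $(s,t_0+T]$.

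Let $I_k=(t_0-2(k+1)T,\ t_0+T]$. None of these jobs was promoted at time $s$. In the reliable group, a job that survives its first slot is promoted, so all of them were opened in $I_k$. The same holds in the ordinary group if $j$ is unblocked in pool 1 in at least $H_j$ slots of $(t_0-2(k+1)T,\ t_0-(k+1)T]$. Indeed, an older job of $l\in\cP$ still pending at $s$ would have failed $H_j\ge H_l$ times. By Lemma~\ref{lem:one}, this proviso fails with probability at most $\Gamma e^{-12\gamma_j(k+1)T}$.

In the remaining case $Z_{I_k}\ge(k+99/4)T$. Since $|I_k|=(2k+3)T$, \eqref{eq:Z} bounds the probability of this by $e^{-\gamma_jT(6+k/8)}$. Summing both bounds over $k$ gives at most $(2\Gamma+9)e^{-6\gamma_jT}$.

\subsection{Proof of Lemma~\ref{lem:three}}
Consider the pairs $(j,k)$ with $j\ne i$ and $\gamma_jk\ge\sigma$, and let $\pi_{jk}=\PP(j\text{ is released at }t-k\mid\Phi)$. Then
\begin{equation}\label{eq:pairs}
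\sum_{(j,k)}\pi_{jk}e^{-\gamma_jk/8}\le8\mu\le e^{\sigma/16}.
\end{equation}
Indeed, an ordinary sensor contributes at most $\nu_j/(1-q_j^{1/8})\le8r_j$, and the whole reliable group contributes at most $2\mu\sum_{k\ge1}e^{-\Lambda k/8}$. The second inequality holds because $e^{\Lambda/16}=\mu^{5/4}$.

Call $(j,k)$ \emph{starved} if $j$ is blocked in pool 2 in at least $k/4$ slots of $[t-k,t)$, or if $j$ is ordinary and unblocked in pool 1 in fewer than $H_j$ of the first $\lceil k/2\rceil$ of these slots. By Lemmas~\ref{lem:one} and~\ref{lem:two}, this has $\PP_i$-probability at most $12\Gamma e^{-6\gamma_jk}$. By (P1), it is independent of the releases of $j$ under $\PP_i$. So~\eqref{eq:pairs} shows that, except with probability $12\Gamma e^{-5\sigma}$, no starved pair $(j,k)$ has a release at $t-k$.

Suppose that $D_j(t)=k$ and $(j,k)$ is not starved. The job has been promoted by the end of its first $\lceil k/2\rceil$ slots, and afterwards it attempts whenever it is unblocked in pool 2. It has thus failed at least $1+\lfloor k/2\rfloor-k/4\ge k/4$ times.

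Let $G_j$ be the event that, for some $k$ with $\gamma_jk\ge\sigma$, a reference job of $j$ opens at $t-k$ and fails at least $k/4$ times. This event is determined by $\Phi,\eta_1,\dots,\eta_j$. By (P1), its probability given $\Phi$ and all $\eta_l$ with $l\ne j$ is at most $\pi_j=\sum_k\pi_{jk}e^{-\gamma_jk/4}$. By~\eqref{eq:pairs}, $\sum_j\pi_j\le e^{-\sigma/16}$. Integrating out sensors in decreasing order, any given set of the $G_j$ occurs with probability at most the product of their $\pi_j$. Hence at least $\kappa$ of them occur with probability at most $(\sum_j\pi_j)^\kappa\le e^{-6\sigma}$. The total is at most $13\Gamma e^{-5\sigma}\le\Gamma e^{-4\sigma}$.

\subsection{Proof of Lemma~\ref{lem:tail}}
The case $\theta_i=0$ is immediate. Otherwise, drop the index $i$, and let a bar denote the average over $0\le t<T$. We let $\tau$ run through the fictitious past. Starting from zero at time $0$ can only make it smaller.

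\emph{Part I. Age of the actual job.} Let $u_k(t)$ be the probability that an actual job is pending with $d(t)=k$. Let $b_k(t)$ be the probability that, in addition, it does not attempt. Then $u_0(t)\le\nu$, $b_k(t)=0$ for $t<0$, and
\[
u_{k+1}(t+1)=qu_k(t)+\lambda b_k(t).
\]
Iterating and averaging gives
\begin{equation}\label{eq:u}
\bar u_k\le q^k\Big(\nu+\lambda\sum_{l\ge0}q^{-l-1}\bar b_l\Big).
\end{equation}

The event defining $b_k(t)$ requires a release at $t-k$, which is determined by $(\Phi,\eta_i)$. It also requires $\kappa$ other sensors with $\gamma_jd_j(t)\ge\gamma k$. By (P2) and Lemma~\ref{lem:three}, $b_k(t)\le\nu\Gamma q^{4k}$ whenever $\gamma k\ge\Lambda$.

For a reliable sensor this covers all $k\ge1$, and $b_0=0$. Hence $\lambda\sum_lq^{-l-1}\bar b_l\le\nu q^2\le\nu\delta$.

For an ordinary sensor, the bound on $b_k(t)$ holds trivially when $\gamma k<\Lambda$. The sensor must also be blocked in pool 1, which is independent of its releases. Lemma~\ref{lem:one} gives $\bar b_k\le\nu\beta$. The geometric mean of the two bounds is $\nu\sqrt{\beta\Gamma}q^{2k}$. Since $q\ge e^{-\Lambda}$, we get $\lambda\sum_lq^{-l-1}\bar b_l\le\nu\sqrt{\beta\Gamma}/q\le\nu\delta$.

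In both groups, \eqref{eq:u} therefore yields
\begin{equation}\label{eq:d}
\overline{\PP}(\text{an actual job is pending and }d\ge k)\le(1+\delta)\nu q^k/\lambda.
\end{equation}
A sensor transmits only when an actual job is pending, so $k=0$ gives the bound on the transmission rate.

\emph{Part II. Ordinary sensors.} After a delivery, the next release comes no later than the slot in which $\tau=\theta$. For $x\ge\theta$, the event $\tau\ge x$ thus implies a pending job with $d\ge x-\theta$. By~\eqref{eq:d} and~\eqref{eq:pure}, $\widehat F(x)\le(1+\delta)F(x)$.

For $x<\theta$, the event $\tilde\tau<x\le\tau$ implies that an actual job is pending while the sensor is not virtually active. By (P2) and~\eqref{eq:d}, its average probability is at most $(1+\delta)r-r\le\delta F(x)$. Again $\widehat F(x)\le(1+\delta)F(x)$.

Finally, if $\tilde\tau(t)=y<x$ and the sensor was unblocked in pool 1 at $t-y-1$, it delivered in that slot, so $\tau(t)<x$. The two conditions are independent by (P1). Summing over $y$ and using Lemma~\ref{lem:one} gives $1-\widehat F(x)\ge(1-\beta)(1-F(x))$.

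\emph{Part III. Reliable sensors.} Here $q\le\delta$ and $\lambda r\le1/(\theta+1)\le r$. After a delivery, the next release comes no later than the slot in which $\tau=p-1$. For $x\ge\theta$, \eqref{eq:d} gives
\[
\widehat F(x)\le\frac{(1+\delta)q^{x-p+1}}{\lambda p}=\frac{1+\delta}\lambda\cdot\frac{q^{\theta+1-p}}{pr}\,F(x)\le(1+8\delta)F(x).
\]
In the last step, $pr\ge1$ if $p=\theta+1$, and otherwise $pr\ge1/2\ge q^{\theta+1-p}$.

For $x<\theta$, the event $\tau(t)\ge x$ implies that $[t-x,t)$ contains no release or that a job is pending with $d\ge1$. Hence
\[
\widehat F(x)\le(1-x/p)^++\frac{(1+\delta)q}{\lambda p}\le F(x)+8\delta r\le(1+8\delta)F(x).
\]
The sensor transmits at every release, so for every $x$ we also have $1-\widehat F(x)\ge\lambda\min\{1,x/p\}\ge\lambda\min\{1,\lambda rx\}\ge(1-\delta)(1-F(x))$.

\subsection{Proof of Theorem~\ref{thm:policy}}
We may assume $\mu\ge\mu_0$, since otherwise we can replace $\mu$ by $\mu_0$ and enlarge $C$. Sensors with $r_i=0$ are never scheduled. For the others, put $r_i'=(1+\varepsilon)r_i$ if this is at most $1-\varepsilon$, and $r_i'=1$ otherwise. In both cases $r_i'\le(1+3\varepsilon)r_i$.

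\emph{Part I. Rounding the rates.} Choose $\theta_i$ with $r_i'\in(\omega_i(\theta_i+1),\omega_i(\theta_i)]$. Intersect the box $\prod_i[\omega_i(\theta_i+1),\omega_i(\theta_i)]$ with the hyperplane on which the coordinates sum to $\sum_ir_i'$. Each vertex of this polytope has at most one coordinate that is not an endpoint. Draw a vertex with mean $r'$, and round that coordinate to an endpoint without bias. This gives random thresholds $\Theta_i\in\{\theta_i,\theta_i+1\}$ with $\E\omega_i(\Theta_i)=r_i'$ and, surely,
\[
\sum_i\omega_i(\Theta_i)\le\mu':=(1+3\varepsilon)\mu+1.
\]
Run the policy of Section IV with these thresholds and with $\mu'$ in place of $\mu$. It needs at most $\mu'+200\sqrt{20\mu'\log\mu'}\le\mu+C\sqrt{\mu\log\mu}$ channels.

The inequalities of Lemma~\ref{lem:tail} are linear in the tails and rates. Averaging them over $\Theta$ shows that they hold with $F=F_i^{r_i'}$ and rate $r_i'$. Since $\mu'\ge\mu$, we may keep $\delta=\mu^{-20}$ and $\varepsilon=\mu^{-1/2}$. The transmission rate is at most $(1+2\varepsilon)(1+3\varepsilon)r_i\le(1+6\varepsilon)r_i$.

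\emph{Part II. Removing the error.} If $r_i'=1$, the sensor has its own channel, and $\widehat F(x)\le q_i^x\le F_i^{r_i}(x)$. Otherwise fix $x\ge1$ and write $f(r)=F_i^r(x)\in(0,1)$. This function is continuous and piecewise linear on $[r_i,r_i']$. In the first case of~\eqref{eq:F}, $-rf'(r)=1-f(r)$. In the second case, $-rf'(r)\ge\lambda_ir(\theta+1)f(r)\ge(1-r)f(r)$, because $r\ge\omega_i(\theta+1)$. So, away from the breakpoints,
\[
\frac{d}{dr}\log\frac{f(r)}{1-f(r)}\le-\frac{1-r}r\le-\frac\varepsilon r\qquad\text{on }[r_i,r_i'].
\]
Combining this with Lemma~\ref{lem:tail} gives
\[
\frac{\widehat F(x)}{1-\widehat F(x)}\le\frac{1+8\delta}{1-\delta}\cdot\frac{f(r_i')}{1-f(r_i')}\le\frac{1+8\delta}{1-\delta}\,(1+\varepsilon)^{-\varepsilon}\frac{f(r_i)}{1-f(r_i)}.
\]
Since $(1+\varepsilon)^{-\varepsilon}\le e^{-1/(2\mu)}$ and $\delta=\mu^{-20}$, the factor in front of the last fraction is at most $1$. Therefore $\widehat F(x)\le F_i^{r_i}(x)$, as required.

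\end{document}
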